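\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\def\E{{\mathcal E}}
\def\Av{{\mathbb E}}
\def\Pr{{\mathbb P}}

\begin{document}
\title{\bf Exact Capacity and Weight Condensation for Neurons with Interacting Internal Variables}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The information capacity of attractor networks of Kohring's generalized neurons is determined for the case of interacting internal bits, whose external and internal weights lie on two separate spheres. The pattern bits are independent, their number per neuron is proportional to the number of neurons, the characteristic function is bounded with a non-degenerate limiting distribution, and the margin is zero. For unbiased patterns, Kohring's replica formula is exact although the problem is not convex, and the solution space is connected at every load below capacity. Connectedness follows from an extension of Cover's counting argument to quadrics. For every non-zero bias, there are networks which store more than the formula allows. Their weights condense on finitely many inputs, and near capacity their solution space is disconnected. Along a family of increasingly biased XOR networks, the formula tends to zero while the true capacity tends to $1/(2\ln 2)$ bits per weight.
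\end{abstract}

\section{Introduction}

A McCulloch-Pitts neuron can store two unbiased random patterns per weight. Cover \cite{Cov} obtained this number by counting dichotomies, and Gardner \cite{Gar} extended it to biased patterns by a replica calculation. Her method has been justified for the spherical perceptron \cite{ST,Sto} by exploiting convexity: the weights which store a set of patterns form a convex cone, and normalizing them costs nothing.

Kohring \cite{Koh} introduced the generalized artificial neuron (GAN), which has many internal variables and shows the other neurons only a characteristic function of them. When the internal variables interact, each has two groups of weights, one external and one internal. Kohring normalized the two groups separately and calculated the replica symmetric capacity. He argued that the result is exact because the space of allowed weights is connected.

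Two normalizations, however, fix the ratio of two lengths. The weights then lie on a quadric, and convexity is lost. Is the space of solutions still connected, and how much does such a network really store?

Earlier work on non-convex problems does not settle this. Vilucchio et al.\ \cite{Vil} prove replica symmetric formulas for the minimal loss of non-convex linear models, assuming Gaussian inputs, a single norm constraint and a strict stability condition. Here there are two spheres, Kohring's solution is only marginally stable, and the inputs include bits. The last point turns out to change the answer. A neuron which is forced to carry too much weight in one group can put the excess on a few inputs, where it produces a bounded disturbance instead of a Gaussian one.

Section two defines the network and gives its exact capacity. Section three shows how far this can lie from the replica prediction. Section four treats the connectedness of the solution space, and a discussion closes the main text. The longer proofs are collected in two appendices.

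\section{Neurons with Interacting Variables \label{sec:model}}

Consider $N$ neurons with $Q$ internal bits each, and $P$ patterns. The pattern bits $\sigma_i^{a\mu}$ are independent, equal to $0$ with probability $\rho\in(0,1)$ and to $1$ otherwise. In pattern $\mu$, neuron $j$ emits $\phi_j^\mu=f(\sigma_j^{1\mu},\dots,\sigma_j^{Q\mu})$. Throughout, we assume that $\rho$ is fixed, that
\[
Q/N\to\lambda\in(0,\infty),\qquad P/N\to\alpha\in(0,\infty),
\]
that $f$ is bounded uniformly in $Q$, and that the distribution of $\phi$ converges to one with variance $v>0$. The XOR of all the bits satisfies these assumptions with $v=1/4$.

As in the appendix of \cite{Koh}, bit $a$ of neuron $i$ has external weights $W$, internal weights $L$ and a free threshold $\theta$. Its solution space $\Omega_i^a$ is defined by $\sum_{j\ne i}W_j^2=N$, $\sum_{b\ne a}L_b^2=Q$ and
\begin{equation}
(2\sigma_i^{a\mu}-1)\Bigl(\frac1{\sqrt N}\sum_{j\ne i}W_j\phi_j^\mu+\frac1{\sqrt N}\sum_{b\ne a}L_b\sigma_i^{b\mu}-\theta\Bigr)>0,\qquad \mu=1,\dots,P.
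\end{equation}
The network stores the patterns if all $NQ$ of these spaces are non-empty. We say that an event holds \emph{with overwhelming probability} (w.o.p.) if it fails with probability $O(N^{-D})$ for every $D$.

\subsection{The Capacity of Attractor Networks}

The two groups of weights produce fields with limiting standard deviations
\[
r_1=\sqrt v,\qquad r_2=\sqrt{\lambda\rho(1-\rho)},\qquad\text{and we put }R^2=r_1^2+r_2^2.
\]
Let $\xi$ and $\zeta$ have the distributions of the limit of $\phi$ and of a pattern bit, each shifted and scaled to mean $0$ and variance $1$. Let $z$ be a standard Gaussian.

A \emph{condensate} is a pair $c=(c^1,c^2)$ of finite real sequences with Euclidean lengths $|c^k|\le r_k$. It lists the macroscopic weights of the two groups. The remaining weights have lengths $b_k=(r_k^2-|c^k|^2)^{1/2}$, and the total field is
\[
X_c=\sum_jc_j^1\xi_j+\sum_jc_j^2\zeta_j+bz,\qquad b^2=b_1^2+b_2^2,
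\]
where the copies $\xi_j$, $\zeta_j$ and the variable $z$ are independent. With $t_\pm=\max(\pm t,0)$, define
\begin{equation}
\ell(t)=\rho\,t_+^2+(1-\rho)\,t_-^2,\quad J(X)=\min_\theta\Av\,\ell(X-\theta),\quad
\alpha(c)=\frac{(b_1+\sqrt\lambda\,b_2)^2}{J(X_c)}.
\label{eq:alpha}
\end{equation}
Note that $J(X_c)\ge\rho_*R^2$, where $\rho_*=\min(\rho,1-\rho)$.

\begin{theorem}\label{th:cap}
Under the assumptions above, $\alpha(c)$ attains its supremum $\alpha_*$ over all condensates. If $\alpha<\alpha_*$, then w.o.p.\ all the $\Omega_i^a$ are non-empty. If $\alpha>\alpha_*$, then w.o.p.\ all of them are empty.
\end{theorem}

The information capacity is therefore $\E=h_2(\rho)\,\alpha_*/(1+\lambda)$ bits per weight, where $h_2$ is the binary entropy. The empty condensate gives the load $\alpha_K=\alpha(\emptyset)$ and the capacity
\begin{equation}
\E_K=\E_0\,\frac{(r_1+\sqrt\lambda\,r_2)^2}{(1+\lambda)R^2}
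=\E_0\,\frac{\bigl[1+\lambda\sqrt{\rho(1-\rho)/v}\,\bigr]^2}{(1+\lambda)\bigl[1+\lambda\rho(1-\rho)/v\bigr]},
\label{eq:koh}
\end{equation}
where $\E_0=h_2(\rho)/J(z)$ is Gardner's capacity. Eq.~\ref{eq:koh} is the formula in section five of \cite{Koh}.

For $\rho=1/2$ we have $J(X_c)=R^2/2$ for every $c$. A condensate then only reduces the numerator of $\alpha(c)$, so Kohring's formula is exact. In general,
\begin{equation}
\E_K\le\E\le\E_0,
\label{eq:between}
\end{equation}
because $(b_1+\sqrt\lambda\,b_2)^2\le(1+\lambda)b^2$ and, by Jensen's inequality, $J(X_c)\ge b^2J(z)$. The three values coincide when $v=\rho(1-\rho)$.

\section{Two Simple Examples}

Both examples use the XOR neuron of \cite{Koh}. Limits in $\rho$ and $\lambda$ are taken after $N\to\infty$.

\begin{theorem}\label{th:ex}
(a) Let $\rho\ne1/2$, and let $f$ be $2\sqrt{\lambda\rho(1-\rho)}$ times XOR. Then $\E>\E_K$ for all sufficiently small $\lambda$.

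(b) Let $f$ be XOR, $p=1-\rho$ and $\lambda=1/(p\sqrt{\ln(1/p)})$. As $p\to0$, we have $\E_K\to0$ and $\E\to1/(2\ln2)$.
\end{theorem}

In the first example $r_1=r_2$. Put a single entry $\epsilon R$ in $c^2$, so that $X_c/R=\epsilon\zeta+\sqrt{1-\epsilon^2}\,z$. Let $\theta_0$ be the minimizing threshold in $J(z)$. The function $\ell''$ jumps by $2(2\rho-1)$ at the origin, and $\Av\zeta^3=(2\rho-1)/\sqrt{\rho(1-\rho)}$. Averaging over $z$ and then expanding in $\epsilon$ gives
\[
J(X_c/R)\le\Av\,\ell(X_c/R-\theta_0)=J(z)+\epsilon^3\,\frac{(2\rho-1)^2e^{-\theta_0^2/2}}{3\sqrt{2\pi\rho(1-\rho)}}+O(\epsilon^4).
\]
Fix a small $\epsilon<0$, depending only on $\rho$, for which this is less than $J(z)$. Since $b_1=r_1$,
\[
\frac{\alpha(c)}{\alpha_K}\ge\frac{J(z)}{(1+\sqrt\lambda)^2\,J(X_c/R)}>1
\]
for small $\lambda$. One strong inhibitory weight inside the neuron is enough to exceed Eq.~\ref{eq:koh}.

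In the second example $r_1=1/2$, $r_2^2\sim1/\sqrt{\ln(1/p)}$ and $\lambda\to\infty$. Recall that $J(z)\sim2p\ln(1/p)$, so that $\E_0\to1/(2\ln2)$ \cite{Gar}. Eq.~\ref{eq:koh} gives $\E_K/\E_0\le2/\lambda+8r_2^2\to0$. Now put all of the external weight on one input, so that $X_c=\xi/2+r_2z$ with $\xi=\pm1$. Since $\sqrt\ell$ is subadditive, Minkowski's inequality shows that $\sqrt J$ is subadditive. The choice $\theta=1/2$ gives $J(\xi/2)\le p/2$, which is negligible compared with $r_2^2J(z)\sim2p\sqrt{\ln(1/p)}$. Hence
\[
\alpha(c)\ge\frac{\lambda r_2^2}{\bigl(\sqrt{p/2}+r_2\sqrt{J(z)}\,\bigr)^2}=(1-o(1))\,\frac{\lambda}{J(z)}.
\]
Together with Eq.~\ref{eq:between}, this gives $\E/\E_0\to1$ and completes the proof. The threshold can be placed beyond the reach of a bounded disturbance, and the network recovers essentially all of the capacity which Eq.~\ref{eq:koh} says it should lose.

\section{The Space of Solutions}

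\subsection{Counting Dichotomies on a Quadric}

Cover's factor of two says that linear inequalities with random signs can be satisfied roughly when half as many linear equations can. This principle survives a quadratic constraint, and it also controls connectedness. The following statement needs neither random inputs nor a large system.

Let $a_1,\dots,a_P$ be any vectors in ${\mathbb R}^d$, and let $q$ be a quadratic form which takes both signs. For $y\in\{\pm1\}^P$ and $S\subset\{1,\dots,P\}$, put
\begin{gather*}
C_y=\{w:\ y_\mu a_\mu\cdot w>0\text{ for all }\mu\},\qquad Z_y=\{w\in C_y:\ q(w)=0\},\\
F_S=\{w:\ a_\mu\cdot w=0\text{ for all }\mu\in S\}.
\end{gather*}
Let $n_+(S)$ and $n_-(S)$ be the numbers of positive and negative eigenvalues of $q$ restricted to $F_S$. Call $S$ \emph{regular} if the $a_\mu$ with $\mu\in S$ are linearly independent and their span contains no $a_\mu$ with $\mu\notin S$.

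\begin{theorem}\label{th:count}
Let $y$ and $S$ be uniformly random, and let $\epsilon$ be the probability that $S$ is not regular or that $\min(n_+(S),n_-(S))\le1$. Then
\[
1-6\epsilon\le\Pr(Z_y\text{ is non-empty and connected})\le\Pr(Z_y\ne\emptyset)\le2\min_\pm\Pr(n_\pm(S)\ge1).
\]
\end{theorem}

For the GAN, $q=0$ expresses the prescribed ratio of $|W|$ to $|L|$. The numbers $n_\pm(S)$ are then determined by the angles between a coordinate subspace and the kernel of about $P/2$ random equations. Appendix B shows that, for $\rho=1/2$, Eq.~\ref{eq:koh} describes the edge of the limiting distribution of these angles.

\subsection{Connected and Condensed Networks}

\begin{theorem}\label{th:geom}
Under the assumptions of section \ref{sec:model}, each of the following holds w.o.p.\ for all $i$ and $a$.

(a) If $\rho=1/2$ and $\alpha<\alpha_*$, then $\Omega_i^a$ is connected.

(b) If $\alpha_K<\alpha<\alpha_*$, then every point of $\Omega_i^a$ has a weight of modulus at least $\gamma\sqrt N$, where $\gamma>0$ does not depend on $N$.

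(c) If $\alpha_K<\alpha_*$, and $\alpha<\alpha_*$ is sufficiently close to $\alpha_*$, then $\Omega_i^a$ has at least $\gamma N^k$ connected components. Here $\gamma>0$ is a constant, and $k\ge1$ is the number of non-zero entries of any maximizing condensate.
\end{theorem}

Thus, whenever Kohring's formula fails, the connectedness used to support it also fails near capacity. The components in (c) differ in the inputs which carry the condensate. A learning rule which changes the weights continuously and keeps the patterns stored can never revise this choice.

\section{Summary and Discussion}

We have obtained the capacity of networks of GANs with interacting bits under the assumptions of section \ref{sec:model}. The replica symmetric formula holds for all admissible $\lambda$ and $f$ if and only if the patterns are unbiased. Otherwise it is a lower bound, and as the bias grows it can be too small by an arbitrarily large factor. The replica calculation misses the condensate because it expands the average over the patterns to second order in each weight, which presumes that no weight is of order $\sqrt N$.

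Several of our tools come from earlier work. Stojnic \cite{Sto} applied Gordon's inequality \cite{Gor} to storage capacities. Matching this bound with Bolthausen's iteration \cite{Bol} is the strategy of \cite{Vil}, and El Alaoui and Sellke \cite{ES} rounded such iterates to exact perceptron solutions. Replacing the inputs of small weights by Gaussians is a standard universality argument \cite{MS}. Fields made of a non-Gaussian projection and a Gaussian remainder also occur in work on empirical risk minimization \cite{Yaa}. Here the non-Gaussian part arises spontaneously from exchangeable inputs. What makes the problem solvable is that, with an optimal threshold and any positive margin, the stability condition holds for \emph{every} condensate. Theorem \ref{th:count} combines Warren's method of counting components \cite{War} with the reverse Sauer inequality of Bollob\'as and Radcliffe \cite{BR}. Recent free energy formulas for the perceptron on one sphere \cite{OAI} and for spin glasses on products of spheres \cite{CM} concern different models.

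We have not decided whether the solution space is connected for biased patterns outside the range of Theorem \ref{th:geom}(c). Characteristic functions with vanishing variance, such as the grandmother cell, also lie outside our assumptions.

\appendix

\section{Derivation of the Exact Capacity}

Since there are only $NQ$ bits, it suffices to treat one of them w.o.p. Put $n=N+Q-2$, $y_\mu=2\sigma_i^{a\mu}-1$ and
\[
w=(w^1,w^2)=\Bigl(\frac{r_1W}{\sqrt N},\frac{r_2L}{\sqrt Q}\Bigr),\qquad
x_\mu=\Bigl(\Bigl(\frac{\phi_j^\mu-\Av\phi}{r_1}\Bigr)_{j\ne i},\ \sqrt{\frac QN}\Bigl(\frac{\sigma_i^{b\mu}-\Av\sigma}{r_2}\Bigr)_{b\ne a}\Bigr).
\]
After the means are absorbed into $\theta$, a solution is a pair $(w,\theta)$ with $|w^k|=r_k$ and
\begin{equation}
y_\mu(x_\mu\cdot w-\theta)>0\quad\text{for all }\mu.
\label{eq:ineq}
\end{equation}
All the $x_{\mu j}$ and $y_\mu$ are independent. The $x_{\mu j}$ are centered, are uniformly bounded, and converge in distribution to $\xi$ or $\zeta$. The matrix $A$ with rows $y_\mu x_\mu$ obeys the standard bounds $\Av\|A\|^2\le CN$ and, w.o.p., $\|A\|\le C\sqrt N$. Each value of $y_\mu$ occurs w.o.p.\ at least $\rho_*P/2$ times. Every solution then has $\theta^2\rho_*P/2\le\|A\|^2R^2$, so its threshold is bounded by a constant.

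\subsection{Small Weights}

For $\kappa\ge0$ define the cost
\[
H(w,\theta)=\sum_\mu H_\mu,\qquad H_\mu=\bigl(\kappa-y_\mu(x_\mu\cdot w-\theta)\bigr)_+^2.
\]
Given a set of coordinates $I$, let $\tilde H$ be the same cost with all $x_{\mu j}$, $j\notin I$, replaced by independent standard Gaussians. If $c$ and $w'$ are the parts of $w$ on and off $I$, then
\begin{equation}
\tilde H=|({\bf t}-Gw')_+|^2,\qquad t_\mu=\kappa+y_\mu(\theta-x_{\mu,I}\cdot c),
\label{eq:tilde}
\end{equation}
where $G$ is a standard Gaussian matrix independent of the $y_\mu$ and $x_{\mu,I}$.

\begin{lemma}\label{le:repl}
For any $\kappa$, $M$ and $\epsilon>0$ there is a $\delta>0$ with the following property. Let $T$ be a deterministic non-empty compact set on which $|w|,|\theta|\le M$ and $|w_j|\le\delta$ for $j\notin I$. Then, uniformly in $I$ and $T$, both $\min_TH$ and $\min_T\tilde H$ are w.o.p.\ within $\epsilon N$ of $\Av\min_T\tilde H$.
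\end{lemma}

\begin{proof}
Adding pattern $\mu$ raises the minimum by at most the value of $H_\mu$ at a minimizer for the other patterns. That minimizer is independent of pattern $\mu$, so the increase has bounded moments of every order. The same is then true of the martingale differences obtained by revealing the patterns one at a time. By Burkholder's inequality, the central moment of order $2k$ of either minimum is $O(N^k)$. It remains to compare the means.

Take an $\eta$-net $T'\subset T$ with at most $(C/\eta)^{n+1}$ points, and let $F=-\beta^{-1}\ln\sum_{T'}e^{-\beta H}$. Then
\[
|\Av F-\Av\min_TH|\le C\eta N+\beta^{-1}(n+1)\ln(C/\eta),
\]
and likewise for $\tilde H$. Choose $\eta$ and then $\beta$ so that this is at most $\epsilon N/8$.

Now replace the patterns by their partly Gaussian versions one at a time. The dependence of $F$ on pattern $\mu$ is through the term $-\beta^{-1}\ln Z$, where $Z=\langle e^{-\beta H_\mu}\rangle\in(0,1]$ and the brackets denote the Gibbs average defined by the other patterns. Condition on those patterns. Since $0\le-\ln Z\le\beta\langle H_\mu\rangle$, the second moment of $\ln Z$ is bounded. Truncation and the Weierstrass theorem therefore approximate $\Av\ln Z$, uniformly and to any accuracy, by the mean of a fixed polynomial in $Z$.

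The moment $\Av Z^k$ is an average, over $k$ points of $T'$, of the mean of a product of $k$ factors $e^{-\beta H_\mu}$. Given $y_\mu$ and $x_{\mu,I}$, this product is a bounded Lipschitz function of the $k$ sums $\sum_{j\notin I}x_{\mu j}w_j$. At each of the points, $\sum_{j\notin I}|w_j|^3\le M^2\delta$. By the multivariate Lindeberg theorem, the change in $\Av Z^k$ tends to zero uniformly as $\delta\to0$ and $N\to\infty$. For small $\delta$, the $P$ replacements thus change $\Av F$ by at most $\epsilon N/4$.
\end{proof}

\subsection{The Upper Bound}

\begin{lemma}\label{le:upper}
Let $0<\alpha'<\alpha$. For all sufficiently small $\delta>0$, w.o.p.\ every solution has $\alpha(c)>\alpha'$, where $c$ lists the entries of $w$ of modulus greater than $\delta$.
\end{lemma}

\begin{proof}
Take $\kappa=0$, and let $M\ge R$ bound the thresholds of solutions. Fix $I$ with $|I|\le R^2/\delta^2$. Let $T$, if non-empty, be the set where $|w^k|=r_k$, $|\theta|\le M$, $|w_j|\le\delta$ off $I$, and $c=w_I$ satisfies $\alpha(c)\le\alpha'$.

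Gordon's inequality \cite{Gor,TOH} states that, for compact index sets, a continuous function $\psi$ of the indices, and independent standard Gaussian vectors $g$ and $h$,
\[
\Pr\Bigl(\min_T\max_u\,[\psi-u\cdot Gw']<s\Bigr)\le2\,\Pr\Bigl(\min_T\max_u\,[\psi+|w'|\,h\cdot u+|u|\,g\cdot w']\le s\Bigr).
\]
Apply it conditionally on the $y_\mu$ and $x_{\mu,I}$, with $\psi=u\cdot{\bf t}$ and $u\ge0$, $|u|\le1$. The min-max on the left is $\min_T\tilde H^{1/2}$. Splitting $g$ into its two groups, the one on the right is at least
\[
\min_T\bigl[\,|({\bf t}+bh)_+|-b_1|g^1|-b_2|g^2|\,\bigr].
\]
After division by $\sqrt N$, the bracket converges in probability to
\[
\sqrt{\alpha\,\Av\ell(X_c-\theta)}-b_1-\sqrt\lambda\,b_2\ \ge\ \bigl(\sqrt\alpha-\sqrt{\alpha(c)}\,\bigr)\sqrt{J(X_c)}\ \ge\ \gamma,
\]
where $\gamma=(\sqrt\alpha-\sqrt{\alpha'})\sqrt{\rho_*}\,R$. The convergence is uniform by equicontinuity, as $(c,\theta)$ ranges over a compact set of bounded dimension. Hence $\Av\min_T\tilde H\ge(\gamma^2-o(1))N$.

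Since $\gamma$ does not depend on $\delta$, we may take $\delta$ small enough for Lemma \ref{le:repl} with $\epsilon=\gamma^2/2$. Then w.o.p.\ $\min_TH>0$, and $T$ contains no solution. There are only polynomially many sets $I$.
\end{proof}

\subsection{The Lower Bound}

\begin{lemma}\label{le:lower}
Let $\alpha(c)>\alpha$ and $\eta>0$, and place the entries of $c$ on any set $I$ of coordinates in their respective groups. Then w.o.p.\ there is a solution. If $c\ne0$, it can be chosen with $|w_j|\ge|c_j|-\eta$ on $I$ and $|w_j|\le\eta$ off $I$.
\end{lemma}

\begin{proof}
Write $Y=\sum c_j^1\xi_j+\sum c_j^2\zeta_j$. In the first three steps, $b_1$ and $b_2$ are any positive numbers such that, with $b^2=b_1^2+b_2^2$,
\begin{equation}
\alpha\,J(Y+bz)<(b_1+\sqrt\lambda\,b_2)^2.
\label{eq:room}
\end{equation}

\emph{Step 1: stability.} Let $y$ be an independent copy of $y_\mu$, and put
\[
\Psi(\tau,\theta)=\Av\bigl(\kappa+y(\theta-\tau Y)-bz\bigr)_+^2.
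\]
Let $\theta$ minimize $\Psi(1,\cdot)$, and let $B$ be the minimum. At $\kappa=0$ we have $B=J(Y+bz)$, so we can fix $\kappa>0$ for which
\[
\omega=(b_1+\sqrt\lambda\,b_2)/\sqrt{\alpha B}>1.
\]
The function $\Psi$ is convex in $\tau$, and by Jensen's inequality it is smallest at $\tau=0$. At $(1,\theta)$ we therefore have $\partial_\tau\Psi\ge0$ and $\partial_\theta\Psi=0$. Put $t=\kappa+y(\theta-Y)$, $u=(t-bz)_+$ and $p_0=\Pr(t>bz)$. Gaussian integration by parts gives
\begin{equation}
B-b^2p_0=\Av[tu]=\kappa\,\Av u+\tfrac12\theta\,\partial_\theta\Psi+\tfrac12\partial_\tau\Psi>0.
\label{eq:stab}
\end{equation}

\emph{Step 2: an approximate solution.} In Eq.~\ref{eq:tilde}, condition on ${\bf t}$, whose entries are bounded and whose empirical distribution converges to that of $t$. Let $D$ be diagonal, with entry $b_k/\sqrt{n_k}$ on each of the $n_k$ coordinates of group $k$ outside $I$. Starting from $g_0=(1,\dots,1)$ and $u_{-1}=0$, define the vectors
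\begin{align*}
w_s&=Dg_s,& h_s&=Gw_s-\omega u_{s-1},\\
u_s&=({\bf t}-h_s)_+,& g_{s+1}&=G^{\sf T}u_s/\sqrt{PB}+p_0\sqrt{P/B}\;w_s.
\end{align*}
This is approximate message passing with the matrix $G/\sqrt P$ and the uniformly Lipschitz maps $g\mapsto\sqrt P\,Dg$ and $h\mapsto({\bf t}-h)_+/\sqrt B$. We use state evolution \cite[Theorem 1 and Corollary 2]{BMN}. It says that uniformly pseudo-Lipschitz functions of finitely many iterates approach, in probability, their means over centered Gaussian vectors $h_s$, $g_{s+1}$ ($s\ge0$) with independent coordinates. The covariance per coordinate of $h_s$ and $h_r$ is $\lim\Av\,w_s\cdot w_r$, and that of $g_{s+1}$ and $g_{r+1}$ is $\lim\Av\,u_s\cdot u_r/(PB)$.

By induction the variances are $b^2$ and $1$. The correlation $\nu_s$ of $h_s$ and $h_{s-1}$ obeys $\nu_1=0$ and $\nu_{s+1}=\Gamma(\nu_s)$, where
\[
\Gamma(\nu)=B^{-1}\,\Av\,(t-bz)_+(t-bz')_+
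\]
and $z,z'$ are standard Gaussians with correlation $\nu$. Now $\Gamma(1)=1$, and Eq.~\ref{eq:stab} gives
\[
0\le\Gamma'(\nu)=b^2\,\Pr(t>bz,\ t>bz')/B\le b^2p_0/B<1.
\]
Hence $\nu_s\to1$. Since $\omega>1$ and $h_s+u_s\ge{\bf t}$, we have $Gw_s\ge{\bf t}-(u_s-u_{s-1})$ in every coordinate. Consequently
\[
\tilde H\bigl((c,w_s),\theta\bigr)\le|u_s-u_{s-1}|^2=P\bigl[2B(1-\nu_{s+1})+o(1)\bigr].
\]
State evolution also shows that the largest entry of $w_s$ in modulus tends to $0$, and that the lengths of its groups tend to $b_1$ and $b_2$. Making those lengths exact changes $\tilde H$ by $o(N)$.

Let $T_\delta$ consist of the points $((c,w'),\theta)$ for which $w'$ has group lengths $b_1,b_2$ and entries of modulus at most $\delta$. As $s$ is arbitrary, $N^{-1}\min_{T_\delta}\tilde H\to0$ in probability for every $\delta>0$. By Lemma \ref{le:repl}, for every $\epsilon>0$ and all small $\delta$, w.o.p.\ some point of $T_\delta$ has $H\le\epsilon N$.

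\emph{Step 3: removing the errors.} There is a constant $\gamma>0$ such that w.o.p.
\begin{equation}
|A^{\sf T}u|\ge\gamma\sqrt N\,|u|\quad\text{whenever}\quad\|u\|_1\le\gamma\sqrt N\,|u|.
\label{eq:comp}
\end{equation}
This is the usual estimate for compressible vectors \cite{RV}. For a fixed $u$, Bernstein's inequality gives $|A^{\sf T}u|\ge\sqrt n\,|u|/2$ except with probability $e^{-N/C}$. A unit vector with $\|u\|_1\le\gamma\sqrt N$ has at most $\gamma N$ entries of modulus above $N^{-1/2}$, and the others have total length at most $\sqrt\gamma$. Such vectors therefore have a $2\sqrt\gamma$-net with $e^{O(\gamma\ln(1/\gamma))N}$ points. For small $\gamma$, a union bound and $\|A\|\le C\sqrt N$ give Eq.~\ref{eq:comp}.

Take $\sqrt\epsilon\le\kappa\gamma/2$. At the point $(w,\theta)$ found in step 2, put $e_\mu=H_\mu^{1/2}$, so that $|e|\le\sqrt{\epsilon N}$. For every $u\ge0$,
\[
u\cdot e\le\frac\kappa2\,\|u\|_1+\frac{\sqrt\epsilon}{\gamma}\,|A^{\sf T}u|,
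\]
since the second term suffices when Eq.~\ref{eq:comp} applies and the first suffices otherwise. By the minimax theorem there is a vector $\Delta$ with $|\Delta|\le\sqrt\epsilon/\gamma$ and $(A\Delta)_\mu\ge e_\mu-\kappa/2$ for all $\mu$. Then $(w+\Delta,\theta)$ satisfies Eq.~\ref{eq:ineq} with margin $\kappa/2$. Thus, for every $\delta>0$, Eq.~\ref{eq:ineq} holds w.o.p.\ at a point within distance $\delta$ of $T_\delta$.

\emph{Step 4: the normalization.} Let $b_1,b_2$ now be the values belonging to $c$, and define
\begin{equation}
q(w,\theta)=|w^1|^2/r_1^2-|w^2|^2/r_2^2.
\label{eq:q}
\end{equation}
Apply the preceding steps twice, with $(b_1^2,b_2^2)$ increased by $(2\tau r_1^2,\tau r_2^2)$ and by $(\tau r_1^2,2\tau r_2^2)$. Eq.~\ref{eq:room} holds in both cases if $\tau>0$ is small. Taking $\delta$ much smaller than $\tau$, we obtain two points satisfying Eq.~\ref{eq:ineq} at which $q$ has opposite signs. The segment joining them satisfies Eq.~\ref{eq:ineq} and contains a zero of $q$. There $w\ne0$, because both values of $y_\mu$ occur, and multiplying $(w,\theta)$ by $R/|w|$ gives a solution.

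Before this rescaling, $w_I$ is within $\delta$ of $c$ and the other entries have modulus at most $2\delta$. The factor $R/|w|$ is at least $1-O(\tau)$, and it is at most $2R/|c|$ if $c\ne0$. The last assertion follows.
\end{proof}

\subsection{The Optimal Condensate}

\begin{lemma}\label{le:gap}
There are $\delta_0,\gamma_0>0$ such that, if $\alpha(c)\ge\alpha_K$, deleting from $c$ an entry $\epsilon$ with $|\epsilon|\le\delta_0$ multiplies $\alpha(c)$ by at least $1+\gamma_0\epsilon^2$.
\end{lemma}

\begin{proof}
Deleting the entry from group $k$ raises $b_k$ by at least $\epsilon^2/(2r_k)$. In $X_c$, it replaces $\epsilon\xi_j$ or $\epsilon\zeta_j$ by a Gaussian with the same mean and variance. The hypothesis gives $(1+\lambda)b^2\ge\alpha_K\rho_*R^2$, so $b$ is bounded below. As $\ell''$ is bounded, $t\mapsto\Av\ell(t+bz)$ has a uniformly bounded third derivative. By Taylor's theorem $\Av\ell(X_c-\theta)$ changes by $O(|\epsilon|^3)$ uniformly in $\theta$, and hence so does $J(X_c)\ge\rho_*R^2$. For small $\epsilon$ the gain in the numerator of Eq.~\ref{eq:alpha} dominates.
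\end{proof}

The supremum of $\alpha(c)$ can thus be restricted to condensates with at most $R^2/\delta_0^2$ entries, and it is attained by compactness. Lemma \ref{le:lower} at a maximizer and Lemma \ref{le:upper} with $\alpha'=\alpha_*$ now prove Theorem \ref{th:cap}.

\section{Derivation of the Results on Connectedness}

\subsection{Proof of Theorem \ref{th:count}}

Let $U=\{q>0\}$, and let $\beta_0$ denote the number of connected components, which is finite for all the semialgebraic sets below. We claim that
\begin{align}
\#\{S\text{ regular}:\ U\cap F_S\ne\emptyset\}&\le\#\{y:\ U\cap C_y\ne\emptyset\},\label{eq:low}\\
\sum_y\beta_0(U\cap C_y)&\le\sum_S\beta_0(U\cap F_S).\label{eq:up}
\end{align}

For a family ${\cal Y}\subset\{\pm1\}^P$, let $s({\cal Y})$ be the collection of sets $S$ such that ${\cal Y}$ contains a subcube whose free coordinates are $S$. Split ${\cal Y}$ by its last coordinate into ${\cal Y}_\pm\subset\{\pm1\}^{P-1}$. Counting separately the sets which omit and which contain that coordinate gives
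\[
|s({\cal Y})|\le|s({\cal Y}_+)\cup s({\cal Y}_-)|+|s({\cal Y}_+)\cap s({\cal Y}_-)|=|s({\cal Y}_+)|+|s({\cal Y}_-)|.
\]
By induction, $|s({\cal Y})|\le|{\cal Y}|$. Now take ${\cal Y}=\{y:U\cap C_y\ne\emptyset\}$. If $S$ is regular and $U\cap F_S\ne\emptyset$, some $w\in U\cap F_S$ has $a_\mu\cdot w\ne0$ for all $\mu\notin S$. By linear independence, small perturbations of $w$ produce every choice of signs on $S$ without changing the others. Hence $S\in s({\cal Y})$, which proves Eq.~\ref{eq:low}.

Next let $O$ be a relatively open semialgebraic subset of a linear subspace, and let $l$ be a linear function. Then
\begin{equation}
\beta_0(O\cap\{l>0\})+\beta_0(O\cap\{l<0\})\le\beta_0(O)+\beta_0(O\cap\{l=0\}).
\label{eq:cut}
\end{equation}
This is trivial if $l$ vanishes on the subspace. Otherwise each component of $O\cap\{l=0\}$ borders exactly one component on either side. Regard the former components as the edges of a graph and the latter as its vertices. The components of this graph partition $O$ into open sets, so there are at most $\beta_0(O)$ of them. The number of vertices of a graph is at most its number of components plus its number of edges, which gives Eq.~\ref{eq:cut}. To obtain Eq.~\ref{eq:up} for every such $O$ in place of $U$, apply Eq.~\ref{eq:cut} with $l(w)=a_P\cdot w$ in each cell of the first $P-1$ vectors. Then use induction on $P$ for $O$ and for $O\cap\{l=0\}$.

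The set $U\cap F_S$ is empty if $n_+(S)=0$, has two components if $n_+(S)=1$, and is connected otherwise. For $K=\beta_0(U\cap C_y)$, Eqs.~\ref{eq:low} and \ref{eq:up} therefore give
\[
\Pr(K\ge1)\ge1-\epsilon,\qquad \Av K\le\Pr(n_+\ge1)+\Pr(n_+=1)\le1+\epsilon.
\]
It follows that $\Pr(K\ge2)\le2\epsilon$, $\Pr(K\ne1)\le3\epsilon$ and $\Pr(K\ge1)\le2\Pr(n_+\ge1)$. The same bounds hold for $-q$.

Since $q$ takes both signs, each of its zeros is a limit of points where $q>0$ and of points where $q<0$. So if $Z_y\ne\emptyset$, then $C_y$ meets both of these regions, which gives the upper bound of the theorem. With probability at least $1-6\epsilon$, both intersections are non-empty and connected. Their closures in $C_y$, namely $C_y\cap\{q\ge0\}$ and $C_y\cap\{q\le0\}$, are then connected as well. An open convex set is unicoherent: whenever it is the union of two closed connected subsets, their intersection is connected. Here the intersection is $Z_y$, and it is non-empty by the intermediate value theorem. \qed

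\subsection{Proof of Theorem \ref{th:geom}}

\emph{Part (a).} Since $\rho=1/2$, the vector $y$ is uniform given the inputs. Apply Theorem \ref{th:count} to $a_\mu=(x_\mu,-1)$ and the form in Eq.~\ref{eq:q}. If both values of $y_\mu$ occur, the solution space is the image of $Z_y$ under multiplication by $R/|w|$, which is continuous. It therefore suffices to show that w.o.p., over the inputs and $S$, the set $S$ is regular and $n_\pm(S)\ge2$.

Choose $\alpha<\alpha'<\min(\alpha_K,2\alpha)$, and put $m=\lfloor\alpha'N/2\rfloor$. Then w.o.p.\ $|S|\le m$. Define angles in $(0,\pi/2)$ by
\[
\cos^2\chi_0=\frac1{1+\lambda},\qquad\cos\chi=\frac{r_1}R,\qquad\cos^2\psi=\lim\frac mn=\frac{\alpha'}{2(1+\lambda)}.
\]
As $\alpha_K=2(1+\lambda)\cos^2(\chi_0-\chi)$, the inequality $\alpha'<\alpha_K$ says precisely that
\begin{equation}
\psi>|\chi_0-\chi|.
\label{eq:angle}
\end{equation}

For regularity we use Odlyzko's argument \cite{Odl}. A vector in a fixed subspace of dimension at most $m$ is determined by $m$ suitably chosen coordinates. The entries of $x_\mu$ are bounded with variance near $1$, so their atoms have probabilities bounded away from $1$. Since $n-m$ is proportional to $N$, the probability that $x_\mu$ lies in the span of at most $m$ given other inputs is exponentially small. A union bound over $\mu$ shows that $S$ is w.o.p.\ regular.

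Enlarging $S$ to size $m$ and setting $\theta=0$ can only decrease $n_\pm$. Let $X$ be the resulting $m\times n$ matrix of inputs. Let $\Pi$ project on its kernel and $\Pi_1$ on the first group of coordinates. Since $q>0$ means $|\Pi_1w|^2>|w|^2\cos^2\chi$, the positive index of $q$ on the kernel is the number of eigenvalues of $\Pi\Pi_1\Pi$ above $\cos^2\chi$.

For Gaussian $X$ the kernel is a uniformly random subspace, and the eigenvalue distribution converges to Wachter's law (\cite{Wac}; see also \cite[section 3.2]{Col}). This law has a positive density on the interval
\[
\bigl(\cos^2(\chi_0+\psi),\ \cos^2(\chi_0-\psi)\bigr)
\]
and an atom of mass $(\cos^2\chi_0-\cos^2\psi)_+$ at $1$. The mean eigenvalue distribution has the same limit for our $X$. Indeed, the limiting mixed moments of $X^{\sf T}X/n$ and the diagonal matrix $\Pi_1$ involve only terms in which each entry that occurs does so exactly twice, so they depend only on the variances. Moreover $\lim m/n<1$, so by the Marchenko-Pastur law $\Pi$ can be approximated by polynomials in $X^{\sf T}X/n$ in the normalized Hilbert-Schmidt norm.

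If $\psi>\chi_0$, the atom at $1$ is present. If $\psi\le\chi_0$, Eq.~\ref{eq:angle} gives $\cos^2(\chi_0-\psi)>\cos^2\chi$. In both cases the positive index has mean at least $N/C$. Changing one row of $X$ changes the index by at most one, so by McDiarmid's inequality it is w.o.p.\ at least $2$. Exchanging the two groups leaves Eq.~\ref{eq:angle} unchanged and gives the same conclusion for the negative index.

\medskip
\emph{Part (b).} Lemma \ref{le:upper} with $\alpha'=\alpha_K$ shows that w.o.p.\ every solution has an entry with $|w_j|>\delta$. The corresponding $W_j$ or $L_b$ is of order $\sqrt N$.

\medskip
\emph{Part (c).} Put
\[
\alpha_1=\max\Bigl(\alpha_K,\ \frac{\alpha_*}{1+\gamma_0\delta_0^2/4}\Bigr)<\alpha_*,
\]
and let $\alpha_1<\alpha<\alpha_*$. By Lemma \ref{le:gap}, any condensate with an entry of modulus $\delta_0/2$ has $\alpha(c)\le\alpha_1$. Lemma \ref{le:upper}, with $\alpha'=\alpha_1$ and $\delta<\delta_0/2$, then shows that w.o.p.\ no solution has such an entry. Hence the set $I(w)=\{j:|w_j|>\delta_0/2\}$ is constant on each connected component of the solution space.

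A maximizing condensate has $k\ge1$ non-zero entries, and by Lemma \ref{le:gap} all of them exceed $\delta_0$ in modulus. Apply Lemma \ref{le:lower} with $\eta=\delta_0/4$ to each of the polynomially many placements $I$ of these entries. Then w.o.p.\ every such $I$ equals $I(w)$ for some solution. There are at least $\gamma N^k$ distinct sets $I$, and hence at least that many components. \qed

\end{document}
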